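# Superpolynomial Lower Bounds for the Unrestarted FR and DY Methods under Every Line Search That Stays in the Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract** With a specially designed line search, the WYL conjugate gradient method finds a point with $\|g\|\le\varepsilon$ in $O(D)$ iterations. Here $D=L\Delta/\varepsilon^2$, $L$ is the Lipschitz constant of the gradient, and $\Delta$ bounds the initial optimality gap. We prove that the Fletcher–Reeves (FR) and Dai–Yuan (DY) methods admit no such line search. We consider the unrestarted methods with positive steps and, for DY, descent directions. On one nonconvex function, every monotone line search needs $\exp(cD)$ iterations, which is sharp up to the constant $c$. On another, every line search that stays in the initial level set needs $\exp(cD^{1/3}/\ln^2D)$ iterations. This covers the nonmonotone Armijo, Goldstein and Wolfe rules with any memory. The steps may be chosen with complete knowledge of the function. The dimension of each example exceeds its iteration bound.

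**Key words** conjugate gradient method, nonmonotone line search, worst-case complexity, lower bound

Let $f$ be a continuously differentiable function on a Euclidean space, with gradient $g$. A conjugate gradient method for minimizing $f$ has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$

where $g_k=g(x_k)$. The FR, DY and WYL methods [1–3] take

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})},\qquad \beta_k^{WYL}=\Big(1-\frac{g_k^Tg_{k-1}}{\|g_k\|\|g_{k-1}\|}\Big)\beta_k^{FR}.$$

A line search is monotone if

$$f(x_{k+1})\le f(x_k)\quad\text{for all }k.\tag{2}$$

The nonmonotone rules [4,5] work along descent directions and compare $f(x_{k+1})$ with a maximum or an average of earlier values. Whatever their memory, they guarantee

$$f(x_k)\le f(x_0)\quad\text{for all }k.\tag{3}$$

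One way to improve a conjugate gradient method is to keep its formula and design a line search for it. Grippo and Lucidi [6] did this for the Polak–Ribière–Polyak formula, and Wei, Yang and Qin [7] did it for WYL. The FR and DY methods converge globally under suitable Wolfe rules [8,2], but those proofs give only the bound $\exp(O(D))$. We ask whether that bound is real, and whether a better line search would remove it.

The closest earlier results fix the step rule. Powell [9] showed that FR with exact searches can keep taking very short steps after one poor direction. Further examples of slow convergence with exact searches are in [10,11]. The lower bounds of [12,13] cover all predetermined nonnegative schedules for gradient descent and for the heavy-ball method with momentum below one. There the function is chosen after the schedule, so line searches are excluded.

In this paper the function is fixed first and the steps are chosen afterwards. Under the restrictions stated in the abstract, Theorems 2.1 and 2.2 show that the exponential bound is real and that no line search satisfying (3) gives FR or DY polynomial complexity. Theorem 2.3 treats strongly convex functions without condition (3). The proofs rest on a quantity, similar to angular momentum, which no choice of steps can decrease.

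## 1 A monotone quantity

We use two assumptions.

(H1) $f(x_0)-\inf f\le\Delta$.

(H2) $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$.

**Algorithm 1**

Step 0 Given $x_0$ and $\varepsilon>0$, set $k=0$.

Step 1 If $\|g_k\|\le\varepsilon$, set $N=k$ and stop.

Step 2 Form $d_k$ by (1) with any $\beta_k>0$. Choose any $\alpha_k>0$ and form $x_{k+1}$.

Step 3 Increase $k$ by one and return to Step 1.

Every FR run with positive steps is of this form. The DY formula gives

$$g_k^Td_k=\beta_k^{DY}g_{k-1}^Td_{k-1}.\tag{4}$$

Thus for DY the condition $\beta_k>0$ says exactly that the directions are descent directions.

We use the usual rescaling of momentum (see, for example, [14]). Put

$$h_0=\|g_0\|^{-2},\qquad h_k=h_{k-1}/\beta_k,\qquad v_k=h_kd_k,\qquad t_0=0,\qquad t_{k+1}=t_k+\alpha_k/h_k .$$

With $v_{-1}=0$, iteration (1) becomes

$$v_k=v_{k-1}-h_kg_k,\qquad x_{k+1}=x_k+(t_{k+1}-t_k)v_k.\tag{5}$$

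Let $x(t)$ be the polygonal path with $x(t_k)=x_k$. Its velocity is $v_k$ on $(t_k,t_{k+1})$, and we call this interval *step $k$*. For an interval $I$, write $h(I)=\sum_{t_k\in I}h_k$.

**Lemma 1.1** Let $r=1$ for FR and $r=2$ for DY. Then

$$\|v_k\|^r\le\sum_{i\le k}\|g_i\|^{-r}.\tag{6}$$

In particular, both methods satisfy $\varepsilon\|v_k\|\le N$ for all $k<N$.

**Proof** For FR we have $h_k=\|g_k\|^{-2}$, so (6) follows from (5). In general, put $\sigma_k=-g_k^Tv_k$. Squaring $v_{k-1}=v_k+h_kg_k$ gives

$$\|v_k\|^2=\|v_{k-1}\|^2+2h_k\sigma_k-h_k^2\|g_k\|^2\le\|v_{k-1}\|^2+\sigma_k^2/\|g_k\|^2.\tag{7}$$

For DY, (4) gives $\sigma_k=1$, and (6) follows. ∎

It is therefore enough to force $\|v_k\|$ to become large. Let $S$ be the shift on $\mathbb R^n$, with $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$. Put

$$H=I+\tfrac14(S+S^T),\qquad A=S-S^T,\qquad q(y)=y^THy.$$

The eigenvalues of $H$ lie in $[\frac12,\frac32]$, so $\|y\|^2\le2q(y)$ and $\|Hy\|^2\ge q(y)/2$. Also $\|A\|\le2$. Tridiagonal matrices of this kind are standard in lower bounds [15]. We shall use the classical fact that the shift almost commutes with its transpose.

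A *block* is a group of variables $y\in\mathbb R^n$ that starts at $e_1$ and whose partial gradient has the form $2a(x)Hy$, with $0\le a(x)\le2$. Let $p_k$ be the corresponding part of $v_k$. Define

$$a_k=a(x_k),\qquad Q_k=-(Ay_k)^Tp_k.$$

From now on, all runs have at most $n-2$ steps.

**Lemma 1.2** For every block,

$$Q_k=\tfrac12\sum_{i\le k}h_ia_i(e_1^Ty_i)^2,\qquad Q_k\le2\|p_k\|\min(\|y_k\|,\|y_{k+1}\|).\tag{8}$$

In particular, $Q_k$ is nondecreasing. This remains true for real $\alpha_k$ of either sign, and when a scalar multiple of $y$ is added to the partial gradient.

**Proof** By induction, $y_k\in\operatorname{span}(e_1,\dots,e_{k+1})$, so its last coordinate is zero. Since $A$ is skew-symmetric,

$$(Ay_k)^THy_k=\tfrac14\big(\|Sy_k\|^2-\|S^Ty_k\|^2\big)=\tfrac14(e_1^Ty_k)^2 .$$

Skew-symmetry also gives $(Ay_k)^Ty_k=0$ and $Q_k=-(Ay_{k+1})^Tp_k$. Both assertions in (8) now follow from (5). ∎

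Let $B=\{y:\|y-e_1\|\le\frac1{10}\}$. Since $\|He_1\|^2=\frac{17}{16}$, every $y\in B$ satisfies

$$e_1^Ty\ge0.9,\qquad 0.79\le q(y)\le1.23,\qquad \|Hy\|\le1.2,\qquad (He_1)^THy\ge\tfrac34\|Hy\|.\tag{9}$$

Hence, if $y_0,\dots,y_k\in B$, then (5) and (8) give

$$\|p_k\|\le2.4\sum_{i\le k}h_ia_i\le6Q_k.\tag{10}$$

The next lemma says that a block with large $Q_k$ can be kept in a small ball only for a short time, or with large weights $h_k$.

**Lemma 1.3** Let $0<\mu\le\rho^2\le1$ and $R>0$, and let $I$ be an open time interval of length $\tau$. Suppose that a block satisfies $\|y_k\|\le\rho$ whenever $t_k\in I$. Suppose also that every step $k$ meeting $I$ satisfies

$$Q_k\ge R,\qquad \min(\|y_k\|,\|y_{k+1}\|)\le\rho,\qquad \max(\|y_k\|,\|y_{k+1}\|)\le4.$$

Then

$$\max\{1/\tau,\ \mu h(I)\}\ge\frac{\sqrt\mu\,R}{64\rho^2}.\tag{11}$$

**Proof** By (8), the speed of the block on each of these steps is at least $P=R/(2\rho)$. Each step therefore lasts at most $8/P$. If $\tau\le32/P$, then $1/\tau\ge R/(64\rho)$, which implies (11).

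Let $\tau>32/P$. Removing the first and last steps from $I$ leaves an interval of length at least $\tau/2$ on which $\|y(t)\|\le\rho$. It contains at least $\tau P/(16\rho)$ disjoint open intervals of length $4\rho/P$.

In each of them, the norms of the velocity jumps sum to at least $P/2$. Otherwise the block would move farther than $2\rho$. The jump at $t_k$ has norm at most $6\rho h_k$, so $h(I)\ge\tau P^2/(192\rho^2)$. Thus the geometric mean of $1/\tau$ and $\mu h(I)$ is at least $\sqrt\mu R/(28\rho^2)$. ∎

## 2 Lower bounds

The first two examples contain $K$ blocks $y^1,\dots,y^K$, which must be brought near the origin one after another. We write $q_j=q(y^j)$ and use the superscript $j$ for the other quantities of block $j$. While block $j$ starts to move, block $j-1$ is confined to a small ball. Lemma 1.3 will then force $Q^j$ to reach twice the value reached by $Q^{j-1}$. Activating variables in sequence is a device from nonconvex lower bounds [16].

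We begin with monotone searches. Fix $\mu=10^{-10}$ and define three functions on $[0,\infty)$.

- Let $\phi(0)=0$. Let $\phi'$ interpolate linearly the points $(0,1)$, $(0.5,1)$, $(0.75,\mu)$, $(0.95,\mu)$, $(1,0)$, $(1.05,\mu)$, and equal $\mu$ afterwards.
- Let $\eta(0)=0$. Let $\eta'$ interpolate linearly the points $(0.5,0)$, $(0.95,\mu/8)$, $(1.05,\mu/8)$, $(1.5,0)$, and vanish elsewhere.
- Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\mu]$ and to $0$ on $[2\mu,\infty)$, with $|\chi'|\le2/\mu$.

With $s_j=q_1+\dots+q_j$ and $s_0=0$, put

$$F=\sum_{j=1}^K\big[\phi(q_j)+\chi(s_{j-1})\eta(q_j)\big],\qquad x_0=(e_1,\dots,e_1).\tag{12}$$

**Lemma 2.1** The function (12) is nonnegative, $F(x_0)\le2K$, and $\nabla F$ has a Lipschitz constant independent of $K$ and $n$. Each $y^j$ is a block. If some $q_j>\frac12$, then $\|\nabla F\|\ge\mu/8$.

**Proof** We have $\phi(1)\le1$ and $0\le\eta\le\mu/8$, which gives the bounds on $F$. The $j$th product in (12) is supported in $\{s_{j-1}\le2\mu,\ q_j\ge\frac12\}$, and these closed sets are pairwise disjoint. The functions $\phi',\eta',\chi'$ are Lipschitz and eventually constant. Hence each product, and the separable sum of the $\phi(q_j)$, has a Lipschitz gradient with an absolute constant. So does $F$.

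The coefficient of block $j$ is

$$a^j=\phi'(q_j)+\chi(s_{j-1})\eta'(q_j)+\sum_{i>j}\chi'(s_{i-1})\eta(q_i).\tag{13}$$

The last sum has at most one nonzero term. That term has modulus at most $\frac14$ and occurs only when $q_j\le2\mu$, where $\phi'(q_j)=1$. Thus $0\le a^j\le2$.

Let $j$ be the first index with $q_j>\frac12$. Then $a^i\ge\frac34$ for $i<j$. If $s_{j-1}\ge\mu$, this gives $\|\nabla F\|^2\ge\frac98s_{j-1}\ge\mu$. If $s_{j-1}<\mu$, then $a^j=\phi'(q_j)+\eta'(q_j)\ge\mu/8$, so $\|\nabla F\|\ge2a^j\|Hy^j\|\ge\mu/8$. ∎

**Lemma 2.2** Apply Algorithm 1 to (12) with tolerance $\varepsilon_0=\mu/16$. If the run satisfies (2) and stops at $N\le n-2$, then $\varepsilon_0\|v_k\|\ge2^K/144$ for some $k<N$.

**Proof** At $x_N$, every $q_j$ is at most $\frac12$. So there is a first time $T_j$ at which $\|y^j(t)-e_1\|=\frac1{10}$. Let $R_j$ be the value of $Q^j$ just before $T_j$. Since $\|g_0\|^2=17\mu^2/256$ and $a^1_0=\mu/8$, formula (8) gives $R_1\ge1/(2\mu)$. We show that $R_j\ge2R_{j-1}$ for $j\ge2$.

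*Confinement of block $j-1$.* By (13), block $j$ rests at $e_1$ up to the first iterate $x_l$ with $s_{j-1}<2\mu$. Hence $T_{j-1}<t_l<T_j$.

Before $T_j$ we have $q_j\ge0.79$. The later blocks therefore rest at $e_1$ up to and including the first iterate at or after $T_j$. Comparing with $x_l$ by (2), all iterates from $x_l$ to that one satisfy

$$\phi(q_{j-1})+\phi(q_j)\le\phi(1)+2\mu+\mu/8 .$$

At all of them this gives $q_{j-1}\le4$, and so $\|y^{j-1}\|\le4$. At those before $T_j$ we also have $\phi(q_j)\ge\phi(1)-\mu/4$. There $q_{j-1}\le3\mu$, and so $\|y^{j-1}\|^2\le6\mu$.

*Motion of block $j$.* Put $u=e_1-y^j(t)$. Up to $T_j$, the vector $u$ is a nonnegative combination of vectors $Hy$ with $y\in B$. By (9), $(He_1)^Tu\ge\frac34\|u\|$. Therefore

$$1-q_j=2(He_1)^Tu-q(u)\ge1.35\|u\|.$$

Let $I=(T',T_j)$, where $T'$ is the last time before $T_j$ at which $\|u\|=\frac1{20}$, and let $\tau=T_j-T'$. On $I$ we have $0.79\le q_j\le0.95$, so $a^j\ge\mu$. The block moves a distance of at least $\frac1{20}$ during $I$. Hence (10) gives

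$$1/\tau\le120R_j,\qquad \mu h(I)\le2.5R_j .$$

Apply Lemma 1.3 to block $j-1$, with $\rho^2=6\mu$ and $R=R_{j-1}$. It gives

$$R_j\ge\frac{R_{j-1}}{120\cdot64\cdot6\sqrt\mu}\ge2R_{j-1}.$$

Thus $R_K\ge2^K/(4\mu)$. The step that reaches $T_K$ starts with $\|y^K\|\le1.1$. By (8), that step has $\|v_k\|\ge2^K/(9\mu)$. ∎

**Theorem 2.1** There are absolute constants $c,D_0>0$ with the following property. Whenever $D=L\Delta/\varepsilon^2\ge D_0$, there are a function $f$ on a finite-dimensional space and a point $x_0$, satisfying (H1) and (H2), such that every FR or DY run of Algorithm 1 satisfying (2) has

$$\|g_k\|>\varepsilon\qquad\text{for all }k\le\exp(cD).$$

**Proof** Let $L_0$ be the Lipschitz constant from Lemma 2.1. Put

$$f(x)=\frac{L\lambda^2}{L_0}F(x/\lambda),\qquad \lambda=\frac{\varepsilon L_0}{\varepsilon_0L},\tag{14}$$

and multiply the starting point by $\lambda$. Then (H2) holds, and gradients are multiplied by $\varepsilon/\varepsilon_0$. Runs on $f$ correspond to runs on $F$ with the same $\beta_k$, and the FR and DY formulas are preserved. Assumption (H1) holds provided that

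$$L_0F(x_0)/\varepsilon_0^2\le D.\tag{15}$$

Take $K=\lfloor\varepsilon_0^2D/(2L_0)\rfloor$ and $n=2^K+2$. If a run stops at $N\le2^K$, then Lemmas 1.1 and 2.2 give $N\ge2^K/144$. ∎

A nonmonotone search could let block $j-1$ expand again, so a different example is needed. We add one scalar variable $z$, which is pushed forward by a constant force. As $z$ advances, it stiffens the blocks in turn. Condition (3) alone then provides the confinement.

Now let $\mu>0$ be a small parameter, and put

$$\ell=1+\tfrac12\ln(2/\mu),\qquad K=\big\lfloor10^{-7}\mu^{-1/2}\ell^{-2}\big\rfloor,\qquad z_j=(j-1)\ell .$$

We assume that $K\ge2$. Define $w(z)=\psi(\omega(z))$, where

$$\omega(z)=\begin{cases}0,&z\le0,\\ \mu z^2,&0\le z\le1,\\ \mu e^{2(z-1)},&z\ge1,\end{cases}\qquad \psi(s)=\begin{cases}s-s^2/4,&s\le2,\\1,&s\ge2.\end{cases}$$

Then $w$ is nondecreasing, vanishes for $z\le0$, and equals $1$ for $z\ge\ell$. Its derivative is bounded and Lipschitz, with absolute constants. Moreover,

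$$w\le\mu,\quad w'\le2\mu\quad(z\le1);\qquad\qquad w\ge\mu/2,\quad w'\le2w\quad(z\ge1).\tag{16}$$

We need two more functions.

- Let $\theta(0)=0$. Let $\theta'$ equal $1$ on $[0,2]$, decrease linearly to $0$ on $[2,4]$, and vanish afterwards. Thus $\theta(q)\le\min(q,3)$.
- Let $\xi'$ equal $-1$ for $z\le K\ell$ and increase linearly to $0$ on $[K\ell,K\ell+1]$. Let $\xi=0$ afterwards.

Put

$$F=54\mu\,\xi(z)+\sum_{j=1}^K\big[w(z-z_j)\theta(q_j)+q_j-\theta(q_j)\big],\qquad x_0=(0,e_1,\dots,e_1).\tag{17}$$

The first term and each bracket are nonnegative. The initial value $E=F(x_0)=54\mu(K\ell+\frac12)$ satisfies

$$\mu\le E\le81\mu K\ell\le\tfrac12.$$

**Lemma 2.3** The gradient of (17) has a Lipschitz constant independent of $\mu$ and $n$. Each $y^j$ is a block, and $a^j=w(z-z_j)$ when $q_j\le2$. If $z\le K\ell$, then $\|\nabla F\|\ge\mu$. On the level set $\{F\le E\}$ we have $\|y^j\|\le4$, and also $q_j\le E$ whenever $z\ge z_{j+1}$.

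**Proof** For each $z$, at most one of the numbers $w'(z-z_j)$ is nonzero. Since $\theta$ is bounded and $\theta'$ is Lipschitz with bounded support, the Lipschitz bound follows. The block coefficient is $a^j=w\theta'+1-\theta'\in[w,1]$, where $w$ is evaluated at $z-z_j$.

For $z\le K\ell$ we have $-\partial_zF=54\mu-w'\theta(q_j)$ for some $j$. If $w'\theta(q_j)\le6\mu$, then $\|\nabla F\|\ge48\mu$. Otherwise (16) gives $z-z_j>1$, $w\ge\mu/2$ and $wq_j>3\mu$. In that case $\|\nabla F\|^2\ge2w^2q_j\ge3\mu^2$.

On the level set, $q_j-\theta(q_j)\le\frac12$, so $q_j\le4$ and $\|y^j\|\le4$. If $z\ge z_{j+1}$, the $j$th bracket in (17) equals $q_j$. ∎

**Lemma 2.4** Apply Algorithm 1 to (17) with tolerance $\varepsilon_0=\mu/2$. If the run satisfies (3) and stops at $N\le n-2$, then $\varepsilon_0\|v_k\|\ge2^K/(2\cdot10^6\ell)$ for some $k<N$.

**Proof** At $x_N$ we have $z>K\ell$. For $1\le j<K$, let $k_j$ be the first index with $z\ge z_{j+1}$, and put $R_j=Q^j_{k_j-1}$.

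Block $j+1$ is still at $e_1$ at the iterate $k_j$, so $q_{j+1}=1>E$ there. By Lemma 2.3,

$$z(t)<z_j+2\ell\qquad(t\le t_{k_j}).\tag{18}$$

*The speed acquired by $z$.* Let $t'$ and $t''$ be the first times at which $z=z_j$ and $z=z_j+1$. Put $I=(t',t'')$. On $[z_j,z_j+1]$ we have $-\partial_zF\ge48\mu$. Hence $\dot z$ is positive and nondecreasing on $I$.

Let $V_j$ be the value of $\dot z$ just before $t''$. Then

$$\frac1{t''-t'}\le V_j,\qquad 48\mu h(I)\le V_j .$$

For $j=1$, the first step already gives $V_1\ge1/(54\mu)$. For $j\ge2$, every step meeting $I$ ends at a point with $z>z_j$, where $\|y^{j-1}\|^2\le2E$. Every such step also has $Q^{j-1}\ge R_{j-1}$. Lemma 1.3 with $\rho^2=2E$ therefore gives

$$V_j\ge\frac{\sqrt\mu\,R_{j-1}}{128E}.\tag{19}$$

*Transfer to block $j$.* We claim that

$$R_j\ge\frac{V_j}{480\ell}.\tag{20}$$

Block $j$ rests at $e_1$ until $t'$. Let $T$ be the first time at which $\|y^j(t)-e_1\|=\frac1{10}$. Since $q_j\le E$ at the iterate $k_j$, we have $T<t_{k_j}$.

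For $t'<t<\min(t'',T)$, formulas (10) and (16) bound the speed of the block by

$$2.4\mu\,h((t',t])\le\dot z(t)/20.$$

It follows that $T>t''$ and $\|y^j(t'')-e_1\|\le\frac1{20}$. There are now two cases.

Suppose that $\dot z\ge V_j/2$ throughout $(t'',T)$. Then $T-t''\le4\ell/V_j$ by (18). During this time the block moves at least $\frac1{20}$, at speed at most $6R_j$ by (10). This gives (20).

Otherwise, let $t_l\in[t'',T)$ be the first time at which $\dot z$ drops below $V_j/2$. At all iterates in $[t'',t_l]$ we have $z_j+1\le z<z_{j+1}$. By (9) and (16), these iterates satisfy

$$\partial_zF\le2w(z-z_j)q_j\le3a^j.$$

Hence (5) and (10) give

$$V_j/2\le3\sum_{i\le l}h_ia_i^j\le7.5R_j,$$

which again implies (20).

Combining (19) and (20), we obtain

$$R_j\ge\frac{R_{j-1}}{128\cdot480\cdot81\sqrt\mu\,K\ell^2}\ge2R_{j-1}.$$

Thus $R_{K-1}\ge2^{K-2}/(54\cdot480\,\mu\ell)$. By (8) and Lemma 2.3, the corresponding step has $\|v_k\|\ge R_{K-1}/8$. This proves the lemma. ∎

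**Theorem 2.2** There are absolute constants $c,D_0>0$ with the following property. Whenever $D=L\Delta/\varepsilon^2\ge D_0$, there are a function $f$ on a finite-dimensional space and a point $x_0$, satisfying (H1) and (H2), such that every FR or DY run of Algorithm 1 satisfying (3) has

$$\|g_k\|>\varepsilon\qquad\text{for all }k\le\exp\big(cD^{1/3}/\ln^2D\big).$$

**Proof** Take $\mu=D^{-2/3}$ and $n=2^K+2$ in (17). Scale as in (14), with $L_0$ from Lemma 2.3. We have

$$E/\varepsilon_0^2\le324K\ell/\mu\le D/\ell,$$

so (15) holds for large $D$. If a run stops at $N\le2^K$, then Lemmas 1.1 and 2.4 give $N\ge2^K/(2\cdot10^6\ell)$. Finally, $K$ is of order $D^{1/3}/\ln^2D$. ∎

**Remark** Lemmas 2.2 and 2.4 hold for every choice of positive $\beta_k$. If we write $\beta_k=\gamma_k\beta_k^{FR}$, then (5) gives

$$\varepsilon\|v_k\|\le\sum_{i\le k}(\gamma_1\cdots\gamma_i)^{-1}\qquad(k<N).$$

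A run of Algorithm 1 that solves these examples in polynomial time, under (2) or (3) respectively, must therefore make some product $\gamma_1\cdots\gamma_i$ superpolynomially small. The extra factor in the WYL formula supplies damping of this kind.

A single block gives a bound for strongly convex functions that does not need (3).

**Theorem 2.3** Let $\kappa\ge4$ and let $M\ge1$ be an integer. There are a strongly convex function on $\mathbb R^{M+2}$, with Lipschitz gradient and condition number at most $\kappa$, and a starting point, such that

$$\|g_k\|\ge\tfrac14\|g_0\|\exp\big(-(148/\kappa)^rk\big)\qquad(0\le k\le M).$$

Here $r=1$ for FR with arbitrary real steps, and $r=2$ for DY with arbitrary positive steps.

**Proof** Put $\mu=1/(\kappa-3)\le4/\kappa$. Let $\varphi(s)=s^2/2$ for $s\le\mu$ and $\varphi(s)=\mu s-\mu^2/2$ for $s\ge\mu$. Take

$$f(y)=\mu q(y)+\varphi(\|y\|),\qquad y_0=e_1.$$

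This function is $\mu$-strongly convex, and its gradient is $(1+3\mu)$-Lipschitz. Strong convexity makes $\beta_k^{DY}$ positive when the steps are positive.

The gradient is $2\mu Hy+\min(1,\mu/\|y\|)y$. Taking its inner product with $y$ gives $\|g(y)\|\ge\min(\mu,\|y\|)$. Also $\|g_0\|^2=37\mu^2/4$.

Lemma 1.2 now yields $Q_k\ge2/(37\mu)$, and hence $\|y_{k+1}\|\ge1/(37\mu\|v_k\|)$. The proof of (6) does not use the sign of the steps, so

$$\|g_{k+1}\|^{-r}\le\mu^{-r}+(37\mu)^r\sum_{i\le k}\|g_i\|^{-r}.$$

By induction, $\|g_k\|^{-r}\le\mu^{-r}\big(1+(37\mu)^r\big)^k$. Since $\|g_0\|\le4\mu$, the result follows. ∎

## 3 Comparison of the methods

For comparison we record the upper bounds that follow from the arguments of [7] and of [8,2]. Those arguments are not new.

**Theorem 3.1** Assume (H1) and (H2), and let $N$ be the first index with $\|g_N\|\le\varepsilon$.

(i) The WYL method with $\alpha_k=\|g_k\|^2/(8L\|d_k\|^2)$ is monotone and has $N\le19D$. This is the first trial step of [7], with its parameter equal to $\frac34$ and $L_k=L$.

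(ii) The FR and DY methods have $N\le e^{43D}$ under the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\tfrac18\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\tfrac14|g_k^Td_k|.$$

**Proof** (i) The WYL formula gives

$$|\beta_{k+1}|\le\frac{2\|g_{k+1}\|\,\|g_{k+1}-g_k\|}{\|g_k\|^2}.$$

By (H2), $\|d_{k+1}+g_{k+1}\|\le\frac14\|g_{k+1}\|$. Hence $-g_k^Td_k\ge\frac34\|g_k\|^2$ and $\|d_k\|\le\frac54\|g_k\|$ for all $k$. It follows that

$$f(x_k)-f(x_{k+1})\ge\big(\tfrac34-\tfrac1{16}\big)\alpha_k\|g_k\|^2\ge\frac{\|g_k\|^2}{19L}.$$

Summing over $k<N$ proves (i).

(ii) For DY, the curvature condition gives $\beta_k>0$, and $\sigma_k=1$. For FR we have $|\sigma_k-1|=|g_k^Tv_{k-1}|\le\sigma_{k-1}/4$. In both cases $\frac23\le\sigma_k\le\frac43$. By (7), $\|v_k\|^2\le\frac{16}9(k+1)/\varepsilon^2$ for $k<N$. The Wolfe conditions and (H2) give

$$f(x_k)-f(x_{k+1})\ge\frac{3\sigma_k^2}{32L\|v_k\|^2}\ge\frac{3\varepsilon^2}{128L(k+1)}.$$

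Summing gives $\ln(N+1)\le43D$. ∎

Table 1 collects the results. Each entry concerns the best line search in the stated class and the worst function of any dimension.

**Table 1** Iterations needed to reach $\|g\|\le\varepsilon$

| Method | Monotone searches (2) | All searches satisfying (3) |
|---|---|---|
| WYL | $O(D)$ | $O(D)$ |
| FR, DY | $\exp(\Theta(D))$ | between $\exp(\Omega(D^{1/3}/\ln^2D))$ and $\exp(O(D))$ |

On strongly convex functions, the steps in Theorem 3.1(i) reduce the optimality gap by a factor $1-2/(19\kappa)$ per iteration. Theorem 2.3 shows that, in the dimension-free worst case, no steps give FR a better order in $\kappa$, and that DY with any positive steps needs order $\kappa^2$ iterations.

## 4 Conclusion

The WYL formula differs from the FR formula by one factor, and that factor decides whether a line search can give polynomial complexity. For unrestarted FR and DY, the exponential estimate contained in the classical convergence proofs is sharp for the whole class of monotone line searches. Nonmonotone searches that stay in the initial level set still need superpolynomially many iterations.

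These are dimension-free results with very small constants, and they do not predict the behavior on small problems. The dimension exceeds the iteration bound, so the usual restart after as many steps as there are variables does not help. More frequent or adaptive restarts are not covered. We do not know whether the exponent $\frac13$ in Theorem 2.2 can be raised to $1$.

## References

[1] Fletcher R, Reeves C M. Function minimization by conjugate gradients [J]. Comput J, 1964, 7: 149-154.

[2] Dai Y H, Yuan Y. A nonlinear conjugate gradient method with a strong global convergence property [J]. SIAM J Optim, 1999, 10: 177-182.

[3] Wei Z X, Yao S W, Liu L Y. The convergence properties of some new conjugate gradient methods [J]. Appl Math Comput, 2006, 183: 1341-1350.

[4] Grippo L, Lampariello F, Lucidi S. A nonmonotone line search technique for Newton's method [J]. SIAM J Numer Anal, 1986, 23: 707-716.

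[5] Zhang H, Hager W W. A nonmonotone line search technique and its application to unconstrained optimization [J]. SIAM J Optim, 2004, 14: 1043-1056.

[6] Grippo L, Lucidi S. A globally convergent version of the Polak-Ribière conjugate gradient method [J]. Math Program, 1997, 78: 375-391.

[7] Wei Z X, Yang Z M, Qin W D. A new nonmonotone line search method [J]. Guangxi Sciences, 2009, 16(2): 101-104, 108.

[8] Al-Baali M. Descent property and global convergence of the Fletcher-Reeves method with inexact line search [J]. IMA J Numer Anal, 1985, 5: 121-124.

[9] Powell M J D. Restart procedures for the conjugate gradient method [J]. Math Program, 1977, 12: 241-254.

[10] Nemirovsky A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization [M]. New York: Wiley, 1983.

[11] Das Gupta S, Freund R M, Sun X A, Taylor A. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

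[12] Ma J, Chen Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

[13] Ma J, Zhang J. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

[14] He C, Zhang S. Heavy-ball method under randomized schedules. arXiv:2609.09743, 2026.

[15] Nesterov Y. Introductory Lectures on Convex Optimization [M]. Boston: Kluwer, 2004.

[16] Carmon Y, Duchi J C, Hinder O, Sidford A. Lower bounds for finding stationary points I [J]. Math Program, 2020, 184: 71-120.
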